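# On the Optimal Maximal Inequality for High-dimensional Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prompted by a question of Harvey, Liaw and Portella, we determine how large the $\ell_\infty$-norm of a martingale $X$ in $\mathbb R^n$ can be, given the random vector $V$ of quadratic variations of its coordinates. For an explicit function $\Psi$ and every stopping time $\tau$, we show that $\mathrm E\|X_\tau\|_\infty\le \mathrm E\Psi(V_\tau)+C\,\mathrm E\|V_\tau\|_\infty^{1/2}$, where $C$ is universal. For every prescribed list of quadratic variations, the bound is attained up to the value of $C$. Versions of the inequality hold for all square-integrable discrete-time martingales and for continuous matrix martingales. We deduce that the decoupling constant of orthogonal martingales in $\ell_\infty^n$ is $(1+o(1))\ln\ln n$. Finally, we obtain one strategy for the experts' problem that is asymptotically minimax, up to the same additive term, for every list of second moments of the gains.

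*Keywords:* Expected norm, Burkholder–Davis–Gundy inequality, Decoupling, Matrix martingales, Online learning.

*2020 MSC:* 60G42, 60G44, 60E15

## 1. Introduction

Let $(X_t)_{t\ge0}$ be a continuous martingale in $\mathbb R^n$ that starts at $0$, with arbitrary dependence among its coordinates. Let $V_t:=([X_1]_t,\dots,[X_n]_t)$. We look for the smallest permutation-invariant function $\Gamma$ such that

$$\mathrm E[\,\|X_\tau\|_\infty]\le \mathrm E[\,\Gamma(V_\tau)\,]\tag{1}$$

for all such martingales and all finite stopping times $\tau$.

The question comes from the work of Harvey, Liaw and Portella [10], who were motivated by online learning with an unknown horizon. Extending an argument of Davis [7], they proved that $\mathrm E\|X_\tau\|_\infty\le(3+\sqrt{2\ln n})\,\mathrm E\sqrt{\sigma_\tau}$, where $\sigma_t=\int_0^t\max_i \frac{\mathrm d}{\mathrm ds}[X_i]_s\,\mathrm ds$. This is asymptotically tight when each coordinate is a Brownian motion. For other martingales they asked which quantity should take the place of $\sigma_t$.

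We answer this question up to an additive term of the size of a single coordinate. For $v\in\mathbb R^n_{\ge0}$, let $v_{(1)}\ge\dots\ge v_{(n)}$ be its sorted entries, put $v_{(n+1)}:=0$, and define

$$\Psi(v):=\int_0^\infty\min_{1\le k\le n}\Big(\frac{v_{(k+1)}}2+\frac{\ln k}{\eta^2}\Big)\,\mathrm d\eta .\tag{2}$$

Throughout, $C$ denotes a universal constant whose value may change from line to line. With $\rho:=\sup_t\|V_t\|_\infty^{1/2}$, we show that

$$\Big\|\sup_{t\ge0}\big(\|X_t\|_\infty-\Psi(V_t)\big)_+\Big\|_{L^p}\le C\sqrt p\,\|\rho\|_{L^p},\qquad\forall p\ge1.\tag{3}$$

Thus $\Psi$, with coefficient one, accounts for the entire effect of the dimension. What remains obeys the one-dimensional Burkholder–Davis–Gundy inequality. Conversely, for every $v$ one can stop $n$ independent Brownian motions at times that form a permutation of $v$, so that the resulting martingale satisfies

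$$\mathrm E\big[\max_i X_{\infty,i}\big]\ge\Psi(v)-C\sqrt{v_{(1)}}.\tag{4}$$

So $\Gamma(v)=\Psi(v)+C\sqrt{v_{(1)}}$ satisfies (1), and every permutation-invariant $\Gamma$ satisfying (1) is at least $\Psi(v)-C\sqrt{v_{(1)}}$.

If all entries of $v$ equal $t$, then $\Psi(v)=\sqrt{2t\ln n}$. Hence (3) contains the bound of [10], with $C$ in place of $3$. In general $\Psi$ can be much smaller. For $v_k=(\ln(k+1))^{-a}$ with $a>1$, it stays bounded as $n\to\infty$.

The closest earlier result is due to Cox and van Winden [5]. They bound $\|\sup_t\|X_t\|_\infty\|_{L^p}$ by $10\,\|\max_k\sqrt{(p+\ln k)V_{\infty,k}}\|_{L^p}$. Their ordering of the coordinates is fixed in advance, so the bound is strongest when one knows which coordinates will be large. One might hope to sort the coordinates after seeing $V_\infty$, or equivalently to compare $X$ with independent Gaussians of variances $V_{\infty,i}$. We show that this comparison costs a factor $(1+o(1))\ln\ln n$. This is also the decoupling constant of orthogonal martingales in $\ell_\infty^n$. For general martingales that constant has order $\sqrt{\ln n}$ (see [4]).

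For the operator norm of matrix martingales, existing bounds use the dimension [14] or an intrinsic dimension such as $\operatorname{tr}V/\|V\|$ [12, 15, 16]. We prove (3) for continuous matrix martingales, with $\Psi$ evaluated at the random spectrum of the quadratic variation.

In the experts' problem, second-order regret bounds go back to [3]. Cai et al. recently attained the fixed-horizon constant $\sqrt{2\ln n}$ without knowing the horizon, up to a factor $1+O(\sqrt{\ln\ln n/\ln n})$ (see the account in [2]). We obtain the optimal leading term for every list of second moments, with neither the list nor the horizon known.

The proof of (3) is a chaining argument along the quadratic variation, with exponential tilts spaced like the squares. The resulting variational formula resembles the ground-state energy of the generalized random energy model [1]. The proof of (4) uses repeated selection. A related failure of decoupling, for a single martingale, goes back to an example of Talagrand (see [11]).

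Section 2 proves (3), allowing jumps, and Section 3 treats matrices. Section 4 proves (4) and finds the decoupling constant. Section 5 concerns the experts' problem, and Section 6 proves the properties of $\Psi$ that we use.

## 2. Vector-valued Martingales

Filtrations satisfy the usual conditions, and discrete-time processes are viewed as piecewise constant. The following definition lets us treat continuous and discrete time together.

**Definition 2.1.** Let $X$ and $V$ be adapted càdlàg processes in $\mathbb R^n$ starting at $0$, where $V$ has nondecreasing coordinates. We call $V$ a *variance process* for $X$ if, for each $i\in[n]:=\{1,\dots,n\}$,

- $\exp(\eta X_{t,i}-\eta^2V_{t,i}/2)$ is a supermartingale for every $\eta\in\mathbb R$, and
- the jumps satisfy $(\Delta X_{t,i})^2\le6\,\Delta V_{t,i}$.

This property is preserved by stopping. For a continuous local martingale we may take $V_{t,i}=[X_i]_t$. For any adapted square-integrable sequence $(g_k)$ in $\mathbb R^n$, with squares taken entrywise, we may take

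$$X_t=\sum_{k\le t}(g_k-\mathrm E_{k-1}g_k),\qquad V_t=\sum_{k\le t}\Big(\frac13g_k^2+\frac23\mathrm E_{k-1}g_k^2\Big).\tag{5}$$

Here the jump condition follows from Cauchy–Schwarz. The supermartingale condition follows from Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ [8]. (The derivative of $\ln(1+x+x^2/3)-x+x^2/6$ is $x^3/(9+9x+3x^2)$, which proves it.)

In particular, (5) covers every square-integrable discrete-time martingale starting at $0$. If the increments of a martingale lie in predictable intervals of lengths $2c_{k,i}$, symmetric or not, Hoeffding's lemma also allows $V_{t,i}=\sum_{k\le t}c_{k,i}^2$.

For fixed $v$, let $\ell(\eta)$ be the integrand in (2) and let $\kappa(\eta)$ be the smallest minimizing $k$. Define

$$u(\eta):=v_{(\kappa(\eta)+1)},\qquad N(t):=\#\{i:v_i>t\}.$$

We defer the proof of the next lemma to Section 6.

**Lemma 2.2.** Let $v\in\mathbb R^n_{\ge0}$.

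(i) $\Psi$ is nondecreasing in each entry. For $a\ge0$ we have $\Psi(av)=\sqrt a\,\Psi(v)$, $\Psi(a\mathbb 1)=\sqrt{2a\ln n}$, and $\Psi(v+a\mathbb 1)\le\Psi(v)+\sqrt{2a\ln n}$.

(ii) The function $u$ is nonincreasing and vanishes for large $\eta$, and $\ln\kappa(\eta)\le\eta^2v_{(1)}/2$. Moreover,
$$\eta^2\ell(\eta)=\int_0^\eta x\,u(x)\,\mathrm dx\qquad\text{and}\qquad\Psi(v)=\int_0^\infty u(\eta)\,\mathrm d\eta .$$

(iii) If $\eta_j=cj^2$ with $c>0$, then $\sum_{j\ge1}(\eta_{j+1}-\eta_j)\,\ell(\sqrt{\eta_j\eta_{j+1}})\le\Psi(v)+5c\,v_{(1)}$.

(iv) For $t\ge0$ we have $\ell(\eta)\le t/2+\eta^{-2}\ln\max\{1,N(t)\}$. If $v\neq0$ and $r=\|v\|_1/v_{(1)}$, then $\Psi(v)\le(3+\sqrt{2\ln r})\sqrt{v_{(1)}}$.

Fix $p\ge1$. A *scale* is a number $\sigma\in\{2^m:m\in\mathbb Z\}$. For each scale, set

$$\eta_j:=\frac{\sqrt p\,j^2}{\sigma},\qquad\alpha_j:=\eta_{j+1}-\eta_j\quad(j\ge0),\qquad\beta_j:=\frac1{\eta_j}-\frac1{\eta_{j+1}}\le\frac{2\sigma}{\sqrt p\,j^3}\quad(j\ge1).$$

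Let $q_j$ be the least power of two that is at least $j^3$, and let $\mathcal G_j:=\{\sigma^2a/q_j:a\in[q_j]\}$. These grids are nested. A *level sequence* is a sequence $\sigma^2=s_0\ge s_1\ge s_2\ge\cdots$ with $s_j\in\mathcal G_j$ for $j\ge1$ and $s_j=\min\mathcal G_j$ for all large $j$. We write $s_{\le j}:=(s_1,\dots,s_j)$.

The next lemma shows that the scale and the levels may be chosen after seeing the whole trajectory.

**Lemma 2.3.** Let $\rho\in L^p$ be nonnegative. Let $L_t\in\mathbb R$ and $v(t)\in[0,\rho^2]^n$ be càdlàg processes, with $L\equiv0$ on $\{\rho=0\}$. Suppose that there are random variables $\xi(\sigma,s_{\le j},h)\ge0$, indexed by scales, initial segments of level sequences, and integers $h\ge0$, with the following two properties.

(A) For all $x\ge0$,
$$\Pr[\,\xi(\sigma,s_{\le j},h)\ge h+3j+x\,]\le8pj^4(h+2)^je^{-x/2}\Pr[\rho^2\ge s_j].$$

(B) Almost surely, for every scale $\sigma>\rho$, every time $t$, every level sequence, and all integers $h_j\ge0$ satisfying $\#\{i:v_i(t)\ge s_j\}\le e^{h_j}$,
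$$L_t\le\frac12\sum_{j\ge0}\alpha_js_j+\sum_{j\ge1}\beta_j\,\xi(\sigma,s_{\le j},h_j).$$

Then $\|\sup_t(L_t-\Psi(v(t)))_+\|_{L^p}\le C\sqrt p\,\|\rho\|_{L^p}$.

*Proof.* Let $\Xi_{\sigma,j}$ be the maximum of $\xi(\sigma,s_{\le j},h)-h$ over all $s_{\le j}$ and all $h\le2pj^4+1$. There are at most $(2j^3)^j\cdot4pj^4$ such choices. For each of them, $h+2\le5pj^4$ and $s_j\ge\sigma^2/(2j^3)$. Define

$$b_j:=3j+2\ln\big(32p^2j^8(10pj^7)^j(2j^3)^{p/2}\big)\le Cpj\ln(2j).$$

By (A) and a union bound,

$$\Pr[\Xi_{\sigma,j}\ge b_j+x]\le(2j^3)^{-p/2}e^{-x/2}\Pr[\sigma^2\le2j^3\rho^2].$$

The sum of $\sigma^p$ over the scales with $\sigma^2\le2j^3\rho^2$ is at most $2(2j^3)^{p/2}\rho^p$. Hence $Z_j:=\sup_\sigma\sigma(\Xi_{\sigma,j}-b_j)_+$ satisfies

$$\mathrm E[Z_j^p]\le\sum_\sigma\sigma^p\,\mathrm E[(\Xi_{\sigma,j}-b_j)_+^p]\le2\,\mathrm E[\rho^p]\int_0^\infty px^{p-1}e^{-x/2}\,\mathrm dx\le(4p)^p\,\mathrm E[\rho^p].\tag{6}$$

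Now fix an outcome with $\rho>0$ and a time $t$. Take the scale with $\sigma/2\le\rho<\sigma$, and apply the notation of Lemma 2.2 to $v=v(t)$. Put $\zeta_j:=\sqrt{\eta_j\eta_{j+1}}$. Let $s_j$ be the least element of $\mathcal G_j$ strictly greater than $u(\zeta_j)$, and let $h_j:=\lceil\ln\kappa(\zeta_j)\rceil$.

By Lemma 2.2(ii) and the nesting of the grids, $(s_j)$ is a level sequence and $h_j\le2pj^4+1$. At most $\kappa(\zeta_j)$ entries of $v$ are at least $s_j$, so (B) applies. We also have

$$s_j\le u(\zeta_j)+\frac{\sigma^2}{j^3},\qquad \frac{\alpha_ju(\zeta_j)}2+\beta_j\ln\kappa(\zeta_j)=\alpha_j\ell(\zeta_j).$$

Therefore, using Lemma 2.2(iii) in the second step,

$$\begin{aligned}L_t&\le\frac{\alpha_0\sigma^2}2+\sum_{j\ge1}\Big(\alpha_j\ell(\zeta_j)+\frac{\alpha_j\sigma^2}{2j^3}+\beta_j\Big(1+b_j+\frac{Z_j}\sigma\Big)\Big)\\&\le\Psi(v(t))+C\sqrt p\,\rho+\frac2{\sqrt p}\sum_{j\ge1}\frac{Z_j}{j^3}.\end{aligned}$$

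The last two terms do not depend on $t$. Minkowski's inequality and (6) finish the proof. $\square$

To construct the variables $\xi$, we order the coordinates by the time at which their variance reaches each level.

**Theorem 2.4.** Let $V$ be a variance process for $X$, and let $\rho:=\sup_t\|V_t\|_\infty^{1/2}$. Then (3) holds. In particular, for every finite stopping time $\tau$,

$$\mathrm E\Big[\sup_{t\le\tau}\|X_t\|_\infty\Big]\le\mathrm E[\Psi(V_\tau)]+C\,\mathrm E\big[\|V_\tau\|_\infty^{1/2}\big].$$

*Proof.* The second claim follows from the first by stopping and by the monotonicity of $\Psi$. For the first we may assume $\rho\in L^p$. Since $V$ is also a variance process for $-X$, it suffices to apply Lemma 2.3 to $L_t=\max_iX_{t,i}$ and $v(t)=V_t$.

Fix a scale and a level sequence. Let $T_{j,i}:=\inf\{t:V_{t,i}\ge s_j\}$, so that $T_{0,i}\ge T_{1,i}\ge\cdots$. We omit the index $i$ when discussing one coordinate. For $a\ge1$, let

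$$E_a:=\sup_{T_a\le t\le T_{a-1}}\Big(\eta_a(X_t-X_{T_a})-\frac{\eta_a^2}2(V_t-V_{T_a})\Big),$$

with $E_a:=0$ if $T_a=\infty$. Call a coordinate $i$ *$(j,h)$-early* if $T_{j,i}<\infty$ and $\#\{i':T_{j,i'}\le T_{j,i}\}\le e^h$. Define $\xi(\sigma,s_{\le j},h)$ as the maximum of $3j+\sum_{a\le j}E_{a,i}$ over the early coordinates, or as $0$ if there are none.

Let us verify (A). The variable $E_a$ is $\mathcal F_{T_{a-1}}$-measurable. The maximal inequality for positive supermartingales gives $\Pr[E_a\ge x\mid\mathcal F_{T_a}]\le e^{-x}$. Conditioning successively, we get

$$\mathrm E\big[e^{\theta(E_1+\dots+E_j)}\mid\mathcal F_{T_j}\big]\le(1-\theta)^{-j},\qquad0<\theta<1.$$

With $\theta=1-1/(h+2)$, this yields

$$\Pr[E_1+\dots+E_j\ge h+x\mid\mathcal F_{T_j}]\le(h+2)^je^{1-h-x/2}.$$

The event that $i$ is early belongs to $\mathcal F_{T_{j,i}}$. At most $e^h$ coordinates are early, and none is early unless $\rho^2\ge s_j$. Summing over $i$ proves (A).

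Let us verify (B). Fix a coordinate. Let $R_j$ and $K_j$ be $X$ and $V$ frozen at their left limits from time $T_j$ onward. Then $K_j\le s_j$, and $R_0=X$ when $\sigma>\rho$.

When $s_j=\min\mathcal G_j$, the maximal inequality gives $\Pr[\sup_t|R_{j,t}|>1/j]\le2e^{-j/(2\sigma^2)}$. So almost surely $R_j\to0$ uniformly in time. This also shows that $X\equiv0$ on $\{\rho=0\}$.

At the time $t$ considered in (B), put

$$y_a:=\eta_a(R_{a-1}-R_a)-\frac{\eta_a^2}2(K_{a-1}-K_a),\qquad Y_j:=\sum_{a\le j}y_a .$$

The term $y_a$ collects the increments over $[T_a,T_{a-1})\cap[0,t]$. The jump at $T_a$ contributes at most $\eta_a\sqrt{6\Delta V}-\eta_a^2\Delta V/2\le3$, and the rest contributes at most $E_a$.

If $T_j>t$, then $Y_j=0$. If $T_j\le t$, the assumption on $h_j$ makes the coordinate $(j,h_j)$-early. In both cases $Y_j\le\xi_j:=\xi(\sigma,s_{\le j},h_j)$. Summation by parts now gives

$$X_t-R_{J,t}=\sum_{a=1}^J\Big(\frac{\eta_a}2(K_{a-1}-K_a)+\frac{y_a}{\eta_a}\Big)\le\frac12\sum_{j=0}^{J-1}\alpha_js_j+\sum_{j=1}^{J-1}\beta_j\xi_j+\frac{\xi_J}{\eta_J}.$$

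If $\sum_j\beta_j\xi_j=\infty$, then (B) is trivial. Otherwise $\liminf_J\xi_J/\eta_J=0$, because $\beta_j\ge1/(2j\eta_j)$. Letting $J\to\infty$ along a subsequence proves (B). $\square$

## 3. Matrix-valued Martingales

In this section, martingales are continuous local martingales that start at $0$ and take values in the $n\times n$ Hermitian matrices. The quadratic variation $[X]=\int(\mathrm dX)^2$ has entries $\sum_c[X_{ac},X_{cb}]$, and $\|\cdot\|$ is the operator norm.

The covariations of the entries have densities with respect to $\mathrm d\operatorname{tr}[X]$, and these densities form the covariance of a random Hermitian matrix. Hence an inequality between quadratic expressions that holds for every Hermitian $A$ may be applied to $\mathrm dX$.

We can no longer stop coordinates one at a time. Instead we use Cuculescu's projections [6], in a form close to the online principal component analysis of Karnin and Liberty [13].

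**Lemma 3.1.** Let $V=[X]$ and $s>0$. There is a martingale $R^s$ such that, for all $t$,

$$[R^s]_t\preceq sI\qquad\text{and}\qquad\operatorname{tr}[X-R^s]_t\le2\operatorname{tr}(V_t-sI)_+ .$$

*Proof.* Start with the projection $Q=I$. Whenever $\|QV_tQ\|$ reaches $s$, subtract from $Q$ the eigenprojection of $QV_tQ$ for the eigenvalue $s$. This happens at most $n$ times. Let $Q_t$ be the left-continuous version of this process, and let $P_t:=I-Q_t$. Then

$$\int_0^tQ\,\mathrm dV\,Q=sP_t+Q_tV_tQ_t\preceq sI.\tag{7}$$

Indeed, the two sides of the equality have the same increments between updates, and an update changes neither side.

Set $R^s:=\int Q\,\mathrm dX\,Q$. For Hermitian $A$ we have $(QAQ)^2\preceq QA^2Q$ and $\operatorname{tr}(A-QAQ)^2\le2\operatorname{tr}(PA^2)$. The first inequality and (7) give $[R^s]\preceq sI$. The second inequality and the trace of (7) give

$$\operatorname{tr}[X-R^s]_t\le2\int_0^t\operatorname{tr}(P\,\mathrm dV)=2\operatorname{tr}\big(P_t(V_t-sI)\big)\le2\operatorname{tr}(V_t-sI)_+ .\qquad\square$$

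The next lemma is a continuous-time form of an argument of Hsu, Kakade and Zhang [12].

**Lemma 3.2.** For any martingale $S$, stopping time $T$ and $x\ge3$,

$$\Pr\Big[\sup_{t\le T}\lambda_{\max}\big(S_t-\tfrac12[S]_t\big)\ge x\Big]\le e^{-x}\,\mathrm E\operatorname{tr}[S]_T .$$

*Proof.* Let $Y:=S-[S]/2$. In an eigenbasis of $Y$, with eigenvalues $y_a$, the second derivative of $\operatorname{tr}e^Y$ in direction $A$ is

$$\sum_{a,b}|A_{ab}|^2\int_0^1e^{\theta y_a+(1-\theta)y_b}\,\mathrm d\theta\le\operatorname{tr}(e^YA^2).$$

By Itô's formula, $\operatorname{tr}e^Y$ is a local supermartingale. With $f(y):=e^y-1-y\ge0$, so is

$$\operatorname{tr}f(Y)-\tfrac12\operatorname{tr}[S]=\operatorname{tr}e^Y-n-\operatorname{tr}S .$$

Localization and Fatou's lemma give $\mathrm E[\mathbb 1_{T'<\infty}\operatorname{tr}f(Y_{T'})]\le\frac12\mathrm E\operatorname{tr}[S]_T$ for all stopping times $T'\le T$. Stop when $\lambda_{\max}(Y)$ reaches $x'\in[2,x)$, use $f(x')\ge e^{x'}/2$, and let $x'\uparrow x$. $\square$

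The projections belonging to different levels need not commute. The parallelogram law lets us combine the levels without losing a constant factor.

**Theorem 3.3.** Let $v(t)$ be the vector of eigenvalues of $V_t=[X]_t$, and let $\rho:=\sup_t\|V_t\|^{1/2}$. Then

$$\Big\|\sup_{t\ge0}\big(\|X_t\|-\Psi(v(t))\big)_+\Big\|_{L^p}\le C\sqrt p\,\|\rho\|_{L^p},\qquad\forall p\ge1.$$

*Proof.* We may assume $\rho\in L^p$, and by symmetry it suffices to apply Lemma 2.3 to $L_t=\lambda_{\max}(X_t)$. Note that $X\equiv0$ on $\{\rho=0\}$. Given a scale and a level sequence, let $R_0:=X$ and $R_j:=R^{s_j}$ for $j\ge1$. Define

$$M_j:=\frac1{\eta_{j+1}}\sum_{k=0}^j\alpha_kR_k,\qquad S_j:=\eta_j(M_{j-1}-R_j).$$

Let $T:=\inf\{t:\operatorname{tr}(V_t-s_jI)_+>\sigma^2e^h\}$, and put

$$\xi(\sigma,s_{\le j},h):=\sup_{t\le T}\lambda_{\max}\big(S_{j,t}-\tfrac12[S_j]_t\big).$$

The process $S_j$ is a linear combination of the $X-R_k$ with $k\le j$, and the absolute values of the coefficients sum to at most $2\eta_j$. Since $(\operatorname{tr}[\,\cdot\,]_T)^{1/2}$ is a seminorm, Lemma 3.1 gives

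$$\operatorname{tr}[S_j]_T\le8\eta_j^2\operatorname{tr}(V_T-s_jI)_+\le8pj^4e^h\,\mathbb 1_{\rho^2\ge s_j}.$$

Property (A) now follows from Lemma 3.2.

For (B), note that $\eta_{j+1}M_j=\eta_jM_{j-1}+\alpha_jR_j$. Consequently

$$M_{j-1}-M_j=\beta_jS_j,\qquad\eta_j[M_{j-1}]+\alpha_j[R_j]=\eta_{j+1}[M_j]+\beta_j[S_j].$$

Both identities telescope, and $M_0=X$. When $\sigma>\rho$, we obtain

$$X=M_J+\sum_{j=1}^J\beta_jS_j,\qquad\sum_{j=1}^J\beta_j[S_j]\preceq\sum_{j=0}^J\alpha_j[R_j]\preceq\Big(\sum_{j\ge0}\alpha_js_j\Big)I.\tag{8}$$

Under the assumptions of (B) we have $\operatorname{tr}(V_t-s_jI)_+\le\sigma^2e^{h_j}$. This trace is nondecreasing in $t$, so $t\le T$. Hence $S_{j,t}\preceq\frac12[S_j]_t+\xi(\sigma,s_{\le j},h_j)I$, and (8) gives (B) with the extra term $\|M_{J,t}\|$.

Finally, Doob's inequality gives $\mathrm E\sup_t\|R_{j,t}\|^2\le4ns_j$ for $j\ge1$, which is summable. So $R_j\to0$ uniformly in time, almost surely. The same holds for the weighted averages $M_J$, and (B) follows. $\square$

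By Lemma 2.2(iv), this theorem contains a bound in terms of the random intrinsic dimension $\operatorname{tr}V_t/\|V_t\|$. By the next section, diagonal matrices attain it for every spectrum, up to the additive term.

## 4. Lower Bound

The extremal martingale keeps a shrinking set of candidates above a piecewise linear barrier. We first analyze one linear piece.

**Lemma 4.1.** Let $\eta>0$, $\Delta\ge0$ and $\theta:=\eta^2\Delta/2$. Let $m\ge e^\theta$ be real, and let $W$ be a standard Brownian motion in $\mathbb R^{\lfloor m\rfloor}$. There are a stopping time $U\le\Delta$ and adapted nonincreasing sets of coordinates $(A(t))_{t\le\Delta}$, constant on $[U,\Delta]$, such that

(i) $|A(t)|\le me^{-\eta^2t/2}$ for all $t$, and $|A(\Delta)|=\lfloor me^{-\theta}\rfloor$;

(ii) $W_{U,i}\ge\eta U-1/\eta$ for all $i\in A(\Delta)$;

(iii) $\eta\,\mathrm E[U]\ge\eta\Delta-C\ln(2+\theta)/\eta$.

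*Proof.* Let $m':=\lfloor me^{-\theta}\rfloor$, and let $\theta_0$ be a sufficiently large universal constant. If $\theta\le\theta_0$, take $U=0$ and $A\equiv[m']$. Then (iii) holds because $\eta\Delta=2\theta/\eta$.

Suppose that $\theta>\theta_0$, and set

$$m_0:=\Big\lfloor\frac m{e\theta}\Big\rfloor>m',\qquad\Delta':=\frac{2(\theta-4\ln\theta)}{\eta^2},\qquad M_t:=\sum_{i\le m_0}e^{\eta W_{t,i}-\eta^2t/2}.$$

Call $i\le m_0$ *alive* at time $t$ if $W_{r,i}>\eta r-1/\eta$ for all $r\le t$. Let $U$ be the first time at which $t=\Delta'$, or $M_t\ge\theta m_0$, or at most $m'$ coordinates are alive. Before $U$, let $A(t)$ be the set of alive coordinates. From $U$ onward, keep the $m'$ smallest indices among those alive at all times before $U$.

Continuity gives (ii). Each alive coordinate contributes at least $e^{\eta^2t/2-1}$ to $M_t$, which gives (i).

For a scalar Brownian motion $B$, the first time at which $B_r=r-1$ has density $(2\pi r^3)^{-1/2}e^{-(r-1)^2/(2r)}$. Integrate this density over $[\eta^2\Delta'+1,\eta^2\Delta'+2]$. By scaling, each $i\le m_0$ is alive at time $\Delta'$ with probability at least

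$$c\,\theta^{-3/2}e^{-\eta^2\Delta'/2}=c\,\theta^{5/2}e^{-\theta},$$

where $c>0$ is universal. The number of coordinates alive at $\Delta'$ is therefore binomial with mean at least $2\theta m'$. By Chebyshev's inequality, it is at most $m'$ with probability at most $2/\theta$.

Also $\Pr[\sup_tM_t\ge\theta m_0]\le1/\theta$. Hence

$$\eta\,\mathrm E[U]\ge\eta\Delta'(1-3/\theta)\ge(2\theta-8\ln\theta-6)/\eta,$$

which proves (iii). $\square$

**Theorem 4.2.** Let $v\in\mathbb R^n_{\ge0}$, and let $B$ be a standard Brownian motion in $\mathbb R^n$. There are stopping times $(\tau_1,\dots,\tau_n)$, always forming a permutation of $v$, such that $X_{t,i}:=B_{t\wedge\tau_i,i}$ satisfies (4).

*Proof.* The case $v=0$ is trivial, so by scaling assume $v_{(1)}=1$. Put $\eta_j:=j^2$, $\alpha_j:=\eta_{j+1}-\eta_j$ and $F(\eta):=\eta^2\ell(\eta)$, with $F(0)=0$. For $j\ge0$ define

$$t_j:=\frac{2(F(\eta_{j+1})-F(\eta_j))}{\eta_{j+1}^2-\eta_j^2},\qquad H_j:=F(\eta_j)-\frac{\eta_j^2t_j}2=F(\eta_{j+1})-\frac{\eta_{j+1}^2t_j}2 .$$

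By Lemma 2.2(ii), $t_j$ is the average of $u$ over $[\eta_j,\eta_{j+1}]$ with weight $\eta$. Thus $1\ge t_0\ge t_1\ge\cdots$, and $t_J=0$ for some $J\ge1$. Moreover $H_0=0$ and

$$H_j-H_{j-1}=\eta_j^2(t_{j-1}-t_j)/2\le j^4/2 .$$

On $[\eta_j,\eta_{j+1}]$, the ratio of the weight to its mean differs from $1$ by at most $\alpha_j/(\eta_j+\eta_{j+1})$. Since $\alpha_j^2\le2(\eta_j+\eta_{j+1})$, it follows that

$$\alpha_jt_j\ge\int_{\eta_j}^{\eta_{j+1}}u(\eta)\,\mathrm d\eta-2\big(u(\eta_j)-u(\eta_{j+1})\big),$$

where $u(0):=u(0+)\le1$. Summing, we get

$$\sum_{j=1}^J\eta_j(t_{j-1}-t_j)=\sum_{j\ge0}\alpha_jt_j\ge\Psi(v)-2.\tag{9}$$

By Lemma 2.2(iv), we also have

$$\exp\big(F(\eta_j)-\eta_j^2t/2\big)\le N(t),\qquad0\le t<1.\tag{10}$$

Start with $\lfloor e^{H_J}\rfloor$ candidates, which is at most $n$ by (10). For $j=J,\dots,1$, apply Lemma 4.1 to the increments of the current candidates on $[t_j,t_{j-1}]$, with $\eta=\eta_j$ and $m=e^{H_j}$. Write $U_j$ for its stopping time. At time $t_0$ a single candidate $i^*$ remains, and we keep it until time $1$.

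Let $A(t)$ be the set of candidates at time $t<1$, and put $A(1):=\emptyset$. By (10) and Lemma 4.1(i), $|A(t)|\le N(t)$.

For $k=n,\dots,1$, at time $v_{(k)}$ stop the running coordinate of smallest index outside $A(v_{(k)})$. Such a coordinate exists, since $k$ coordinates are running and $N(v_{(k)})\le k-1$. This defines the times $\tau_i$, and $\tau_{i^*}=1$.

The index $i^*$ is determined by the path up to time $t_j+U_j$ and the increments after time $t_{j-1}$. Given these, the increment of $B$ over $[t_j+U_j,t_{j-1}]$ is centered. So its $i^*$-th coordinate has mean zero. The same holds for the increment over $[t_0,1]$. By Lemma 4.1 and (9),

$$\mathrm E[B_{1,i^*}]\ge\sum_{j=1}^J\Big(\eta_j(t_{j-1}-t_j)-\frac{1+C\ln(2+j^4)}{j^2}\Big)\ge\Psi(v)-C.\qquad\square$$

We can now compare martingales with Gaussian vectors. Let $\gamma(v):=\mathrm E\max_i\sqrt{v_i}\,|z_i|$, where the $z_i$ are independent standard Gaussians. If $X$ is *orthogonal*, meaning that $[X_i,X_j]=0$ for $i\ne j$, then $\mathrm E\gamma(V_\infty)$ is the expected terminal norm of its decoupled version.

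**Corollary 4.3.** Let $D_n$ be the least constant such that $\mathrm E\sup_t\|X_t\|_\infty\le D_n\,\mathrm E\gamma(V_\infty)$ for all continuous martingales in $\mathbb R^n$ starting at $0$. Then $D_n=(1+o(1))\ln\ln n$. The same holds if only orthogonal martingales are considered.

*Proof.* Let $n\ge3$ and suppose that $\gamma(v)=1$. Then $v_{(1)}\le\pi/2$. Theorem 4.2 with equal entries gives $\mathrm E\max_{i\le k}z_i\ge\sqrt{2\ln k}-C$. Therefore $\sqrt{2\ln N(t)}\le t^{-1/2}+C$ whenever $N(t)\ge1$.

Lemma 2.2(iv) with $t=1/\eta$ now gives $\ell(\eta)\le1/\eta+C\eta^{-3/2}$ for $\eta\ge1$. Use this bound on $[1,\ln n]$, use $\ell\le\pi/4$ on $(0,1)$, and use $\ell(\eta)\le\eta^{-2}\ln n$ beyond $\ln n$. We get $\Psi(v)\le\ln\ln n+C$. By homogeneity and Theorem 2.4, $D_n\le\ln\ln n+C$.

For the lower bound, fix $a\ge1$ and let $v_k:=(\sqrt{2\ln k}+a)^{-2}$. Then

$$\gamma(v)\le1+\sum_ke^{-1/(2v_k)}\le1+\varepsilon(a),\qquad\varepsilon(a):=e^{-a^2/2}\sum_{k\ge1}\frac{e^{-a\sqrt{2\ln k}}}k,$$

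and $\varepsilon(a)\to0$ as $a\to\infty$.

Let $b:=a+2$, $1\le\eta\le\ln n$ and $x:=\sqrt{2\ln k}$. For $k<n$, the $k$-th expression in (2) is at least

$$\frac1{2(x+b)^2}+\frac{x^2}{2\eta^2}.$$

If $x+b\le\sqrt{\eta/2}$, this is at least $1/\eta$. Otherwise the arithmetic-geometric mean inequality bounds it below by $\frac x{\eta(x+b)}\ge\frac1\eta-\sqrt2\,b\,\eta^{-3/2}$. The expression for $k=n$ is at least $1/\eta$.

Thus $\Psi(v)\ge\ln\ln n-3b$. The martingale of Theorem 4.2 is orthogonal, and it shows that $D_n\ge(\ln\ln n-3b-C)/(1+\varepsilon(a))$. Let $n\to\infty$ and then $a\to\infty$. $\square$

## 5. Prediction with Experts' Advice

In round $t$, a learner chooses a probability vector $w_t$ on $n\ge2$ experts and then sees gains $g_t\in[-1,1]^n$. Define

$$\mathrm{Regret}_t:=\max_i\sum_{k\le t}g_{k,i}-\sum_{k\le t}\langle w_k,g_k\rangle,\qquad G_t:=\sum_{k\le t}g_k^2\in\mathbb R^n .$$

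We pass from Theorem 2.4 to a strategy by the Burkholder method of Foster, Rakhlin and Sridharan [9].

**Theorem 5.1.** There is a strategy, depending only on $n$, such that for every gain sequence and every $t$,

$$\mathrm{Regret}_t\le\Psi(G_t)+C\|G_t\|_\infty^{1/2}+C(\ln n)^{5/4}.\tag{11}$$

Conversely, fix $v\in\mathbb R_{\ge0}^n$ and let $T$ be sufficiently large. Every strategy, even one that knows $v$ and $T$, has regret at least $\Psi(Tv)-C\sqrt{Tv_{(1)}}$ on some sequence whose final vector $G$ is a permutation of $Tv$.

*Proof.* Write $\Lambda(G_t)$ for the right-hand side of (11). Consider a finitely supported random gain sequence of length $t$, and define $X$ and $V$ by (5). We first show that

$$\mathrm E\big[\max_iX_{t,i}-\Lambda(G_t)\big]\le0.\tag{12}$$

Let $\varepsilon:=(2\ln n)^{-1/2}$ and $K_t:=\sum_{k\le t}\mathrm E_{k-1}g_k^2$. Since $e^{-\varepsilon y}\le1-\varepsilon y/(1+\varepsilon)$ on $[0,1]$, each process $\exp(\varepsilon K_{t,i}/(1+\varepsilon)-\varepsilon G_{t,i})$ is a supermartingale. By Jensen's inequality, $D:=\max_i(K_{t,i}-(1+\varepsilon)G_{t,i})_+$ satisfies $\mathrm ED\le2\varepsilon^{-1}\ln(n+1)$.

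As $V_t\le(1+\varepsilon)G_t+D\mathbb 1$, Lemma 2.2(i) gives

$$\Psi(V_t)\le\Psi(G_t)+\|G_t\|_\infty^{1/2}+\sqrt{2D\ln n}.$$

Also $\|V_t\|_\infty\le2\|G_t\|_\infty+D$. So (12) follows from Theorem 2.4.

Now define

$$\Phi(x,v):=\sup\mathrm E\big[\max_i(x_i+X_{t,i})-\Lambda(v+G_t)\big],$$

where the supremum is over all such random sequences, of all lengths $t\ge0$. By (12) and the monotonicity of $\Lambda$,

$$\max_ix_i-\Lambda(v)\le\Phi(x,v)\le\max_ix_i .$$

Moreover, $\Phi$ is nondecreasing in $x$, and $\Phi(x+c\mathbb 1,v)=\Phi(x,v)+c$. For any finitely supported random $g\in[-1,1]^n$, these two properties and concatenation of sequences give

$$\mathrm E\Phi(x+g,v+g^2)-\max_i\mathrm Eg_i\le\mathrm E\Phi(x+g-\mathrm Eg,v+g^2)\le\Phi(x,v).$$

The expression $\mathrm E[\Phi(x+g,v+g^2)-\langle w,g\rangle]$ is affine in the law of $g$. It is also affine and continuous in $w$, which ranges over a compact simplex. By the minimax theorem, some $w$ satisfies

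$$\Phi(x+g,v+g^2)-\langle w,g\rangle\le\Phi(x,v),\qquad\forall g\in[-1,1]^n.$$

Play this $w$ in the state $(\sum_{k<t}g_k,G_{t-1})$. Telescoping and $\Phi(0,0)\le0$ prove (11).

For the converse, assume $v\ne0$ and take the construction of Theorem 4.2. For each interval $[v_{(k+1)},v_{(k)}]$ of length $\delta>0$ and each coordinate, take $\lceil T\delta\rceil$ independent symmetric signs, scaled by a common factor at most $1$ so that their squares sum to $T\delta$.

By the central limit theorem and uniform integrability, we can couple their sum, divided by $\sqrt T$, to the corresponding Brownian increment with $L^1$ error tending to $0$. Do this independently for all intervals and coordinates.

Present the intervals in increasing order of time, giving these gains to the running coordinates and gain $0$ to the others. The final $G$ is a permutation of $Tv$. The set of running coordinates depends only on earlier intervals, so every learner has expected gain $0$. The expected gain of the best expert is $\sqrt T\,(\mathrm E\max_iX_{\infty,i}+o(1))$, and (4) completes the proof. $\square$

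This argument does not give an efficient algorithm, and finding one remains open.

## 6. Properties of the Function $\Psi$

*Proof (of Lemma 2.2).* Write $\ell_k(\eta):=v_{(k+1)}/2+\eta^{-2}\ln k$.

For (i), monotonicity is immediate, and homogeneity follows by rescaling $\eta$. For $v=a\mathbb 1$ the integrand is $\min\{a/2,\eta^{-2}\ln n\}$, whose integral is $\sqrt{2a\ln n}$. The integrand for $v+a\mathbb 1$ is at most

$$\min\{\ell(\eta)+a/2,\ \eta^{-2}\ln n\}\le\ell(\eta)+\min\{a/2,\ \eta^{-2}\ln n\}.$$

For (ii), the difference $\ell_{k'}-\ell_k$ decreases in $\eta$ when $k'>k$. So $\kappa$ is nondecreasing and $u$ is nonincreasing. Comparison with $k=1$ gives the bound on $\ln\kappa$. Comparison with $k=n$ gives $u(\eta)\to0$, and $u$ takes finitely many values, so it eventually vanishes.

The function $F(\eta)=\eta^2\ell(\eta)$ is continuous and tends to $0$ at $0$. Outside a finite set its derivative is $\eta u(\eta)$, which gives the first identity. Since $F(\eta)/\eta\to0$ at both $0$ and $\infty$, integration by parts gives $\int F/\eta^2=\int F'/\eta=\int u$.

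For (iii), let $\alpha_j:=\eta_{j+1}-\eta_j$, $\zeta:=\sqrt{\eta_j\eta_{j+1}}$ and $k:=\kappa(\zeta)$. The integral of $\ell_k$ over $[\eta_j,\eta_{j+1}]$ equals $\alpha_j\ell(\zeta)$. Optimality of $k$ at $\zeta$ gives $\ln k-\ln\kappa(\eta)\le\zeta^2(u(\eta)-u(\zeta))/2$. Hence, for $\eta\in[\eta_j,\eta_{j+1}]$,

$$\ell_k(\eta)-\ell(\eta)\le\frac{u(\eta)-u(\zeta)}2\Big(\frac{\zeta^2}{\eta^2}-1\Big)\le\frac{\alpha_j}{2\eta_j}\big(u(\eta_j)-u(\eta_{j+1})\big).$$

Integrate, use $\alpha_j^2/\eta_j\le9c$, and sum over $j$.

For (iv), the first claim follows by taking $k=\max\{1,N(t)\}$, since then $v_{(k+1)}\le t$. For the second, assume $v_{(1)}=1$. Then $N(\eta^{-2})\le r\eta^2$, so

$$\ell(\eta)\le\eta^{-2}\big(\tfrac12+\ln r+2\ln\eta\big),\qquad\eta\ge1.$$

Use this bound above $a:=1+\sqrt{2\ln r}$, and use $\ell\le1/2$ below $a$. We obtain

$$\Psi(v)\le\frac a2+\frac{\ln r}a+\frac{5/2+2\ln a}a\le\sqrt{2\ln r}+3.\qquad\square$$
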